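\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\co}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\newcommand{\halmos}{\hfill$\Box$\medskip}
\newtheorem{teo}{Theorem}
\newtheorem{cor}[teo]{Corollary}
\newtheorem{prop}[teo]{Proposition}
\newtheorem{lem}[teo]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[teo]{Remark}

\begin{document}

\title{Convex hulls of stationary Gaussian sequences have bounded fluctuations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\{X_k\}$ be a centered stationary Gaussian sequence in a separable Banach space, let $W_n=\co\{X_1,\dots,X_n\}$, and let $K_n$ be the expectation of this random set. We prove that in the Hausdorff distance
$$E\,d(W_n,K_n)\le C\,E\|X_1\|$$
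with an absolute constant $C$. The hulls are not normalized and no decay of covariances is assumed. The left side tends to zero if and only if the variance of the maximum tends to zero in every direction, which is the case when the covariances tend to zero. Under a uniform version of Berman's condition we obtain for $W_n$ the almost sure rate that Goodman found in the independent case. We also show that each point of $K_n$ is at a bounded mean distance from the sample itself. In the main bound, stationarity cannot be replaced by equality of the marginal distributions, even in the plane.
\end{abstract}

\section{Introduction and formulation of results}

Let $\BB$ be a real separable Banach space and $U$ the closed unit ball of its dual $\BB^*$. Compact subsets of $\BB$ are compared in the Hausdorff distance $d$. For a centered $\BB$-valued Gaussian sequence $\{X_k\}$ put
$$S_n=\{X_1,\dots,X_n\},\qquad W_n=\co S_n,\qquad b(n)=\sqrt{2\ln n}.$$
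When the $X_k$ have a common law, $\mathcal E$ denotes its concentration ellipsoid, that is, the compact convex set with support function $|\theta|_2=(E\langle X_1,\theta\rangle^2)^{1/2}$, $\theta\in\BB^*$.

For independent identically distributed $X_k$, Goodman \cite{Go} proved that a.s.
\begin{equation}\label{good}
d(S_n,b(n)\mathcal E)\to0,\qquad\text{and hence}\qquad d(W_n,b(n)\mathcal E)\to0 .
\end{equation}
The work on hulls of dependent sequences concerns the weaker relation $W_n/b(n)\to\mathcal E$. Davydov and Dombry \cite{DD} obtained it for stationary weakly dependent sequences in finite dimension. Davydov and Paulauskas \cite{DP1,DP2} obtained it in Banach spaces, for equal or weakly convergent marginals, under the condition
\begin{equation}\label{weak}
E\langle X_n,\theta\rangle\langle X_m,\theta\rangle\to0\quad\text{as } n,m,|n-m|\to\infty,\quad\text{for every }\theta\in\BB^* .
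\end{equation}
In \cite{DP2} they note that their information on the rate cannot be compared with (\ref{good}), and they ask which normalizations can replace $b(n)$ when (\ref{weak}) fails. If the marginals need not converge, any symmetric convex compact set can be the limit \cite{Da}.

We show that for stationary sequences both the normalization and condition (\ref{weak}) can be dropped, provided that $W_n$ is compared with its expectation. Write
$$M_n(\theta)=\max_{k\le n}\langle X_k,\theta\rangle,\qquad m_n(\theta)=EM_n(\theta).$$
The (Aumann) expectation $K_n$ of $W_n$ is the closure of the set of points $EX_\tau$, where $\tau$ is any random index in $\{1,\dots,n\}$, possibly using extra randomization. It is a convex set with support function $m_n$. It lies in $b(n)\mathcal E$, because $m_n(\theta)\le b(n)|\theta|_2$, and
$$d(W_n,K_n)=\sup_{\theta\in U}|M_n(\theta)-m_n(\theta)|.$$
Throughout, $C$ and $c$ are positive absolute constants whose values may change.

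\begin{teo}\label{t1}
For every centered stationary Gaussian sequence in $\BB$ and every $n$,
\begin{equation}\label{main}
E\,d(W_n,K_n)\le C\,E\|X_1\|.
\end{equation}
\end{teo}

The bound is optimal up to the value of $C$: if $X_k\equiv X_1$, its left side equals $E\|X_1\|$. For $\BB=\mathbb R$ it is just the Gaussian concentration of the maximum. Already in the plane, concentration is not enough. As $W_n$ grows, more and more directions have to be controlled at once, and different directions are served by different terms of the sequence. Proposition \ref{p5} below shows that without stationarity these directions can fluctuate independently.

Next we determine when the error disappears. For a stationary sequence, which we extend to $k\in\mathbb Z$, put
$$r(t)=\sup\big\{|E\langle X_0,\theta\rangle\langle X_k,\theta'\rangle|:\ \theta,\theta'\in U,\ |k|\ge t\big\}.$$
Then (\ref{weak}) is equivalent to $r(t)\to0$. Indeed, (\ref{weak}) implies that $\langle X_k,\theta\rangle\to0$ weakly in $L^2$, and $U$ is totally bounded for $|\cdot|_2$.

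\begin{teo}\label{t2}
For a centered stationary Gaussian sequence in $\BB$ the following are equivalent:
\begin{itemize}
\item[\rm(i)] $d(W_n,A_n)\to0$ in probability for some nonrandom compact sets $A_n$;
\item[\rm(ii)] $E\,d(W_n,K_n)\to0$;
\item[\rm(iii)] $\Var M_n(\theta)\to0$ for every $\theta\in\BB^*$.
\end{itemize}
They hold under condition $(\ref{weak})$. If
\begin{equation}\label{loglog}
r(n)(\ln\ln n)^2\to0,
\end{equation}
then $d(W_n,K_n)\to0$ a.s. If $r(n)\ln n\to0$, then $d(W_n,b(n)\mathcal E)\to0$ a.s.
\end{teo}

The last hypothesis is Berman's condition \cite{Be}, taken uniformly over $U$. Under (\ref{weak}) alone, $K_n$ cannot be replaced by $b(n)\mathcal E$ even on the line, since slowly decreasing correlations change the centering of the maximum \cite{MY}; see also \cite{LM}.

In (\ref{good}) the sample fills its convex hull. A form of this property also holds for all stationary sequences.

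\begin{teo}\label{t3}
Let $\{X_k\}$ be a centered stationary Gaussian sequence in $\BB$ and $n\ge2$. Then
\begin{equation}\label{fill}
\sup_{x\in K_n}E\dist(x,S_n)\le3E\|X_1\|,
\end{equation}
\begin{equation}\label{unif}
E\,d(S_n,K_n)\le C(\ln n)^{1/4}E\|X_1\|.
\end{equation}
Under $(\ref{weak})$ the left side of $(\ref{fill})$ tends to zero. If $\dim\BB<\infty$ and $(\ref{loglog})$ holds, then $d(S_n,K_n)\to0$ a.s.
\end{teo}

Since the bounds (\ref{main}) and (\ref{fill}) do not depend on $n$, they apply to arbitrarily slow normalizations. For stationary sequences this reduces the question of \cite{DP2} to a nonrandom one.

\begin{cor}\label{c4}
Let $\{X_k\}$ be a centered stationary Gaussian sequence in $\BB$, and let $g(n)>0$ be nondecreasing and unbounded. If one of the sequences
$$S_n/g(n),\qquad W_n/g(n),\qquad K_n/g(n)$$
converges a.s., then all three converge a.s. to the same nonrandom convex compact set $K$. If $K\ne\{0\}$, then $g(n)\max_{x\in K}\|x\|\sim E\max_{k\le n}\|X_k\|$.
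\end{cor}

The hypotheses of \cite{DP1,DP2} are not sufficient for Theorem \ref{t1}.

\begin{prop}\label{p5}
There is a centered Gaussian sequence in $\mathbb R^2$, with standard normal marginals and satisfying $(\ref{weak})$, such that $d(W_n,A_n)$ is unbounded in probability for every choice of nonrandom compact sets $A_n$.
\end{prop}

We end this section with two remarks.

\begin{remark}
The proof of Theorem \ref{t1} follows a scheme due to Schechtman \cite{Sc}: establish subgaussian increments, then apply the majorizing measure theorem. His method, like Gordon's inequalities \cite{Gor}, covers Euclidean sequences whose coordinates are independent copies of one process, and it relies on their rotation invariance. Here the increments are controlled by Lemma \ref{l1}. It uses the fact that a Gaussian vector conditioned on the position of its maximum is log-concave, while invariance makes that position irrelevant. This principle is used for spin glasses with a transitive symmetry in \cite{BC} and the works cited there. An interval of integers has no such symmetry, so we replace it by a parabolic penalty with a random center; compare the argmax process of \cite{Gr}. Lemma \ref{l3} adapts the hypercontractive method of Chatterjee \cite{Ch} and Tanguy \cite{Tan}. The log-concave selection in the proof of Theorem \ref{t3} comes from Hua, Song and Tudose \cite[Proposition 3.3]{HST}.
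\end{remark}

\begin{remark}
We were not able to decide whether the factor $(\ln n)^{1/4}$ in (\ref{unif}) can be removed, that is, whether Theorem \ref{t1} holds with $S_n$ in place of $W_n$.
\end{remark}

\section{Proofs}

Put $\omega=E\|X_1\|$, which we may assume positive, and $\sigma=\sup_U|\theta|_2\le\sqrt{\pi/2}\,\omega$. Suprema of processes over $U$ are taken over a countable weak$^*$ dense subset containing $0$; this does not change Hausdorff distances. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

If $F$ is a function of $X_1,\dots,X_n$ that is 1-Lipschitz for the norm $\max_k\|x_k\|$, Gaussian concentration \cite{Le} gives
\begin{equation}\label{conc}
Ee^{\lambda(F-EF)}\le e^{\lambda^2\sigma^2/2}\quad(\lambda\in\mathbb R),\qquad \Var F\le\sigma^2 .
\end{equation}
For $F=M_n(\theta)$ one may replace $\sigma$ by $|\theta|_2$. For any square integrable $F$ and any event $A$ of positive probability, the Cauchy--Schwarz inequality for the covariance of $F$ and $\mathbf 1_A$ gives
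\begin{equation}\label{cant}
|EF-E(F\mid A)|\le\big(\Var F\cdot\PP(A^c)/\PP(A)\big)^{1/2}.
\end{equation}

\medskip
{\it Proof of Theorem \ref{t1}}. We first treat a penalized maximum over all of $\mathbb Z$, and then compare it with the maximum over $\{1,\dots,n\}$.

\medskip
I. The following lemma is the main point of the proof.

\begin{lem}\label{l1}
Let $(Y_k,Z_k)_{k\in\mathbb Z}$ be a centered stationary Gaussian sequence in $\mathbb R^2$. Let $s$ be independent of it and uniform on an interval $J$ of length one. For $\kappa>0$ put
$$\Phi(Y)=\max_{k\in\mathbb Z}\{Y_k-\kappa(k-s)^2\},\qquad V=\Phi(Y+Z)-\Phi(Y).$$
Then $Ee^{\lambda(V-EV)}\le\exp(\lambda^2EZ_0^2/2)$ for all real $\lambda$.
\end{lem}

{\it Proof}. The maxima are attained and integrable. On $[0,1]$ the function $t\mapsto\Phi(Y+tZ)$ is a.s. the maximum of finitely many affine functions. Hence $V=\int_0^1Z_{\tau(t)}\,dt$, where $\tau(t)$ is the smallest maximizing index for $Y+tZ$. By convexity the integrand lies between the integrable variables $\Phi(Y)-\Phi(Y-Z)$ and $\Phi(Y+2Z)-\Phi(Y+Z)$. By Jensen's inequality it is enough to prove the bound for each $Z_{\tau(t)}$. Replacing $Y$ by $Y+tZ$, we may consider only $\tau=\tau(0)$.

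For a real sequence $y$, let $\ell(y)$ be the length of the interval of those $u\in\mathbb R$ for which the index $0$ maximizes $y_k-\kappa(k-u)^2$. This interval is defined by
\begin{equation}\label{cell}
y_0-y_k+\kappa k^2-2\kappa ku\ge0,\qquad k\in\mathbb Z.
\end{equation}
For a fixed path of $Y$, the maximizer is unique for all but countably many $s$. We split according to the value $\tau=k$ and shift the sequence by $k$. Since the intervals $J-k$ tile the line, stationarity gives
$$Ee^{\lambda Z_\tau}=\sum_k\int_{J-k}E\big[e^{\lambda Z_0}\mathbf 1\{(Y,u)\text{ satisfies (\ref{cell})}\}\big]\,du=E\big[e^{\lambda Z_0}\ell(Y)\big].$$
By the Cameron--Martin formula this equals
$$\exp(\lambda^2EZ_0^2/2)\,H(\lambda),\qquad H(\lambda)=E\,\ell(Y+\lambda h),\quad h_k=EY_kZ_0 .$$

The constraints (\ref{cell}) are affine in the pair $(y,u)$. Keep only those with $|k|\le N$, and write $(Y_k)_{|k|\le N}$ as a linear image of a standard normal vector. The corresponding function $H_N(\lambda)$ is then a marginal of a log-concave function, so it is log-concave by Pr\'ekopa's theorem \cite{Pr}. The constraints with $k=\pm1$ already give an integrable length, so $H_N\to H$ by dominated convergence. Thus $\ln H$ is finite and concave. Its value at $0$ is $0$ and its derivative there is $EZ_\tau$. Therefore $\ln H(\lambda)\le\lambda EZ_\tau$, which is the required bound. \halmos

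Now take $s$ uniform on $[n/2,n/2+1]$ and put $q_k=4(k-s)^2/n^2$. Then $q_k\le1$ for $1\le k\le n$, and $q_k\ge1$ for all other $k$. For $a>0$ define
$$\Phi_a(\theta)=\max_{k\in\mathbb Z}\{\langle X_k,\theta\rangle-aq_k\},\qquad\phi_a=E\Phi_a,$$
$$D_a=\Phi_a-\phi_a,\qquad\Delta_a=\sup_U|D_a| .$$
All these depend on $n$. By Lemma \ref{l1},
$$E\exp\{\lambda(D_a(\theta)-D_a(\theta'))\}\le\exp(\lambda^2|\theta-\theta'|_2^2/2).$$
So the increments of $D_a$ are subgaussian for the metric of the Gaussian process $\langle X_1,\theta\rangle$. For any such process, the generic chaining tail bound and the majorizing measure theorem \cite[Theorems 2.2.27 and 2.4.1]{Ta} give, for $\theta_0\in T\subset U$ and $p\ge2$,
\begin{equation}\label{tal}
\Big\|\sup_{\theta\in T}|D_a(\theta)-D_a(\theta_0)|\Big\|_p\le C\Big(E\sup_{\theta\in T}\langle X_1,\theta-\theta_0\rangle+\sqrt p\,\sup_{\theta\in T}|\theta-\theta_0|_2\Big).
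\end{equation}
Take $T=U$ and $\theta_0=0$. As $-a/n^2\le\Phi_a(0)\le0$, there is an absolute constant $C_0$ with
\begin{equation}\label{delta}
\|\Delta_a\|_2\le C_0\omega+a/n^2 .
\end{equation}

II. We remove the penalty. Let $\Omega_a=\{\Delta_a<a/2,\ \Delta_{4a}<a/2\}$.

\begin{lem}\label{l2}
Suppose that $n\ge2$, $\|\Delta_{4a}\|_2\le a/4$ and $\PP(\Omega_a)>0$. Then $d(W_n,K_n)\le R+ER$ for a random variable $R$ such that $R\le2a$ on $\Omega_a$ and
$$ER\le2a+\sigma\big(\PP(\Omega_a^c)/\PP(\Omega_a)\big)^{1/2}.$$
\end{lem}

{\it Proof}. Fix $\theta$ and omit it from the notation. Let $l=\lfloor n/2\rfloor\ge n/3$, and let $\Phi^{(j)}$ be $\Phi_{4a}$ with $s$ replaced by $s+jl$. Each $\Phi^{(j)}$ has the law of $\Phi_{4a}$. Given $k$, choose $j\in\mathbb Z$ with $|k-s-jl|\le l/2$. Then $\langle X_k,\theta\rangle\le\Phi^{(j)}+a$. Also $|k-s|\ge|j|l/2$, so $q_k\ge j^2/9$. Consequently
$$\Phi_a\le a+\sup_j\{\Phi^{(j)}-aj^2/9\}.$$
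Since $\Var\Phi^{(j)}\le a^2/16$ and $(x-t)_+\le x^2/(4t)$ for $t>0$, we get
$$\phi_a-\phi_{4a}\le a+\frac a4+\sum_{j\ne0}\frac{9a}{64j^2}\le2a .$$

On $\Omega_a$ we therefore have $\Phi_a-\Phi_{4a}<3a$ for every $\theta$. If $k$ is a maximizer for $\Phi_{4a}$, then $\Phi_a\ge\Phi_{4a}+3aq_k$. Hence $q_k<1$, and so $1\le k\le n$. It follows that on $\Omega_a$, for every $\theta$,
$$\phi_a-5a/2\le\Phi_{4a}\le M_n\le\Phi_a+a\le\phi_a+3a/2 .$$
Put $R=\sup_U|M_n-\phi_a+a/2|$. Then $R\le2a$ on $\Omega_a$, and $\sup_U|m_n-\phi_a+a/2|\le ER$, so $d(W_n,K_n)\le R+ER$. The bound on $ER$ follows from (\ref{conc}) and (\ref{cant}). \halmos

For $n\ge6$ take $a=8C_0\omega$. By (\ref{delta}), both $\|\Delta_a\|_2$ and $\|\Delta_{4a}\|_2$ are at most $a/4$. Thus $\PP(\Omega_a)\ge1/2$, and Lemma \ref{l2} gives $E\,d(W_n,K_n)\le4a+2\sigma\le C\omega$. For $n\le5$ we have $E\,d(W_n,K_n)\le2E\max_{k\le n}\|X_k\|\le10\,\omega$. \halmos

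{\it Proof of Theorem \ref{t2}}. There are four steps.

\medskip
I. {\it The equivalence.} Clearly (ii) implies (i). Under (i), the difference of two independent copies of $M_n(\theta)$ tends to zero in probability. Its fourth moment is bounded by (\ref{conc}), so (iii) follows.

Assume (iii), and fix $a,\ve>0$ and $\theta$. Choose an integer $L$ with $5a/L^2<\ve$ and put $l=\lceil n/L\rceil$. Let $M'$ be the maximum of $\langle X_k,\theta\rangle$ over the $l$ indices following $\lfloor n/2\rfloor$, and let $M^{(j)}$ be the maximum over $jn<k\le(j+1)n$. For large $n$,
$$M'-\ve\le\Phi_a\le\sup_{j\in\mathbb Z}\{M^{(j)}-aj^2\}.$$
Since $L$ intervals of length $l$ cover $\{1,\dots,n\}$, we have $0\le m_n-m_l\le(L\Var M_l)^{1/2}\to0$. Hence for large $n$
\begin{equation}\label{point}
\PP\{|\Phi_a-m_n|>3\ve\}\le\PP\{M_l<m_l-\ve\}+\sum_{j\in\mathbb Z}\PP\{M_n>m_n+\ve+aj^2\}.
\end{equation}
The right side tends to zero by Chebyshev's inequality. By Lemma \ref{l1}, $D_a(\theta)$ is bounded in $L^4$, uniformly in $n$ and $\theta\in U$. So (\ref{cant}) gives $\phi_a(\theta)-m_n(\theta)\to0$, and then $\|D_a(\theta)\|_2\to0$.

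Cover $U$ by the least possible number $N(\eta)$ of $|\cdot|_2$-balls of radius $\eta$, with centers $\theta_i\in U$. Put
$$\omega_\eta=E\sup\{\langle X_1,\theta-\theta'\rangle:\ \theta,\theta'\in U,\ |\theta-\theta'|_2\le\eta\}.$$
For a Gaussian element of a separable Banach space, $\omega_\eta\to0$ and $\eta^2\ln N(\eta)\to0$ as $\eta\to0$ \cite[Section 3.3]{LT}. Let $O_\eta$ be the supremum of $|D_a(\theta)-D_a(\theta_i)|$ over all $i$ and all $\theta$ in the $i$-th ball. Applying (\ref{tal}) to each ball, we get
\begin{equation}\label{osc}
\Delta_a\le\max_i|D_a(\theta_i)|+O_\eta,\qquad\|O_\eta\|_p\le C(\omega_\eta+\eta\sqrt p)\quad\text{if }p\ge2+\ln N(\eta).
\end{equation}
Take $p=2+\ln N(\eta)$, let $n\to\infty$, and then let $\eta\to0$. This shows that $\|\Delta_a\|_2\to0$ for every $a$. Lemma \ref{l2} now gives $\limsup E\,d(W_n,K_n)\le4a$, which proves (ii).

\medskip
II. {\it Weak dependence.} The next lemma, with linear $\psi$, shows that (\ref{weak}) implies (iii).

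\begin{lem}\label{l3}
Let $\{X_k\}$ be a centered stationary Gaussian sequence and let $\psi:\BB\to\mathbb R$ be concave and 1-Lipschitz. Put $F_n=\max_{k\le n}\psi(X_k)$ and $v_n=r(n^{1/4})+\sigma^2/\ln n$. Then for $n\ge64$ and $t>0$
$$\PP\{|F_n-EF_n|>t\}\le Ce^{-ct/\sqrt{v_n}},\qquad\Var F_n\le Cv_n .$$
\end{lem}

{\it Proof}. The function $\psi$ is an infimum of countably many affine functions with slopes in $U$. By approximation we may assume that it is a smooth function of finitely many linear functionals, with derivative in $U$. Let $l=\lceil n^{1/4}\rceil$ and $L=l^2\le4\sqrt n\le n/2$. For $N\ge1$ consider
$$\bar F=\frac1L\sum_{i=1}^L\ \max_{i<k\le i+N}\psi(X_k).$$
Its Gaussian gradient is $\nabla\bar F=\sum_k\pi_k\nabla[\psi(X_k)]$, where $\pi_k$ is the proportion of these $L$ intervals in which $k$ is the first maximizer. We have $\sum_k\pi_k=1$ and, by stationarity, $E\pi_k\le1/L$.

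Let $X^\rho=\rho X+\sqrt{1-\rho^2}X'$, where $X'$ is an independent copy of the sequence. We use the covariance identity and the hypercontractive inequality (see \cite{Ch}):
$$\Var f=\int_0^1E\langle\nabla f(X),\nabla f(X^\rho)\rangle\,d\rho,\qquad Ef_1(X)f_2(X^\rho)\le\|f_1\|_{1+\rho}\|f_2\|_{1+\rho}.$$
Apply the identity to $f=\chi(\bar F)$ with $\chi$ smooth and Lipschitz. The gradients of $\psi(X_k)$ and $\psi(X_j)$, evaluated at any two points, have scalar product at most $r(|k-j|)\le\sigma^2$ in absolute value.

Split $\mathbb Z$ into blocks $B$ of length $l$, and put $\pi_B=\sum_{k\in B}\pi_k\le1$. Pairs $(k,j)$ whose blocks are neither equal nor adjacent contribute at most $r(l)E\chi'(\bar F)^2$ to the integrand. By hypercontractivity and H\"older's inequality, the other pairs contribute at most
$$3\sigma^2\sum_B\|\chi'(\bar F)\pi_B\|_{1+\rho}^2\le3\sigma^2\sum_BE[\chi'(\bar F)^2\pi_B]\,(E\pi_B)^{\frac{1-\rho}{1+\rho}}\le3\sigma^2l^{-\frac{1-\rho}2}E\chi'(\bar F)^2 .$$
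Integration over $\rho$ gives $\Var\chi(\bar F)\le24v_nE\chi'(\bar F)^2$. This Poincar\'e inequality implies the asserted tail bound for $\bar F$ \cite[Section 3.1]{Le}.

For $N=n-L$ we have $\bar F\le F_n$, and for $N=n+L$ the variable $\bar F$ dominates a copy of $F_n$. In each case $E\bar F=EF_N$. The increments $EF_{N+1}-EF_N=E(\psi(X_0)-F_N)_+$ are nonincreasing, and $EF_{2N}\le EF_N+\sigma$ by (\ref{conc}). Hence
$$EF_{n+L}-EF_{n-L}\le C\sigma L/n\le C\sqrt{v_n}.$$
So the tail bound passes to $F_n$, and it implies the variance bound. \halmos

III. {\it Almost sure convergence.} Assume (\ref{loglog}), so that $\sqrt{v_n}\ln\ln n\to0$. Fix $a,\ve>0$. By Lemma \ref{l3}, the argument of Step I is now uniform in $\theta\in U$: the probability in (\ref{point}) is $O((\ln n)^{-3})$, and $\sup_U|\phi_a-m_n|\to0$.

Use (\ref{osc}) with $p=2\ln\ln n$ and $\eta=\ve/\sqrt p$. Then $\ln N(\eta)=o(p)$, so $N(\eta)\le\ln n$ for large $n$. Markov's inequality gives $\PP\{O_\eta>C\ve\}\le e^{-p}$. Therefore $\PP\{\Delta_a>C\ve\}=O((\ln n)^{-2})$. As $a$ and $\ve$ are arbitrary, $\PP(\Omega_a^c)=O((\ln n)^{-2})$, and Lemma \ref{l2} gives
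$$\PP\{d(W_n,K_n)>5a\}=O((\ln n)^{-2}).$$
By the Borel--Cantelli lemma, $d(W_n,K_n)\to0$ a.s. along $n=2^j$. Both $W_n$ and $K_n$ increase with $n$, and $d(K_n,K_{2n})\le\sup_U(\Var M_n)^{1/2}\to0$. So the convergence holds along all $n$.

\medskip
IV. {\it Berman's condition.} Suppose that $r(n)\ln n\to0$. It remains to show that the nonnegative quantity $b(n)|\theta|_2-m_n(\theta)$ tends to zero uniformly on $U$. Fix $0<\ve<1/24$ and an integer $k_0\ge3$ such that $r(t)\le\ve^2/\ln t$ for $t\ge k_0$. Write $v=|\theta|_2^2$. If $v\ln n\le\ve$, the quantity is at most $\sqrt{2\ve}$.

Otherwise put $L=k_0+\lceil e^{3\ve^2/v}\rceil$ and $N=\lfloor n/L\rfloor$. For large $n$ we have $N\ge\sqrt n$, uniformly in these $\theta$. The standard normal variables $\xi_i=\langle X_{iL},\theta\rangle/\sqrt v$, $i\le N$, have correlations at most $1/3$ in absolute value. For $|i-j|\ge N^{1/4}$ the correlations are at most $8\ve^2/(v\ln n)$.

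Define $u$ by $\PP\{\xi_1>u\}=1/N$. For a pair with correlation at most $\rho\in[0,1/3]$, the usual bivariate normal estimate gives
$$\PP\{\xi_i>u,\ \xi_j>u\}\le Cu^{-2}e^{-u^2/(1+\rho)}\le CN^{-2+2\rho/(1+\rho)}.$$
The number of indices with $\xi_i>u$ thus has mean $1$ and second moment at most $1+CN^{-1/4}+Ce^{16\ve^2/v}$. Hence
$$\PP\{M_n(\theta)>u\sqrt v\}\ge ce^{-16\ve^2/v}.$$
If $v\le\ve^2$, Gaussian concentration gives $u\sqrt v-m_n(\theta)\le C\ve$. If $v>\ve^2$, Chebyshev's inequality and Lemma \ref{l3} give $u\sqrt v-m_n(\theta)\le C\sqrt{v_n}$. Finally,
$$\sqrt v\,(b(n)-u)\le C\sqrt v\,\frac{\ln L+\ln\ln n}{b(n)}\le C\ve^{3/2}+o(1)$$
uniformly, because $v\ln n>\ve$. Letting $\ve\to0$ completes the proof. \halmos

{\it Proof of Theorem \ref{t3}}. By continuity it is enough to consider points $x=EX_\tau$ with $1\le\tau\le n$. Let $j$ be independent and uniform on $\{0,\dots,2n-1\}$. Apply the rule $\tau$ to the sequence shifted by $j$, and add $j$ to the result. This gives an index $\tau_1\in\{1,\dots,3n-1\}$. By stationarity,
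\begin{equation}\label{shift}
\PP\{\tau_1=k\}=\frac1{2n},\qquad E(X_k\mid\tau_1=k)=x\qquad(n<k\le2n).
\end{equation}

We replace $\tau_1$ by an index with log-concave conditional laws. Let $G$ be the vector of the first $N$ elements of an orthonormal basis of the Gaussian space of the sequence. Then $E(X_k\mid G)$ is linear in $G$ and tends to $X_k$ in $L^1$ as $N$ grows. For $u_k\in\mathbb R^N$ and $t_k\in\mathbb R$, $k<3n$, put $z_k=\langle u_k,G\rangle+t_k$ and $p_k=e^{z_k}/\sum_ie^{z_i}$. The function
$$(u,t)\mapsto E\ln\sum_ke^{z_k}-Ez_{\tau_1}$$
is smooth and nonnegative, so its gradient takes arbitrarily small values. The components of this gradient are $E(p_k-\mathbf 1_{\{\tau_1=k\}})G$ and $E(p_k-\mathbf 1_{\{\tau_1=k\}})$.

Given the sequence, let $\tau_2=k$ with probability $p_k$. Put $A=\{n<\tau_2\le2n\}$ and $x_k=E(X_k\mid\tau_2=k)$. Fix $0<\ve<1/6$. Choosing first $N$ and then $(u,t)$, we obtain from (\ref{shift}) that
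$$|\PP(A)-1/2|<\ve,\qquad\|x_k-x\|<\ve\quad(n<k\le2n).$$

Given $\tau_2=k$, the vector $G$ has a log-concave density, proportional to $p_k$, with respect to the standard Gaussian measure. The remainder $X_k-E(X_k\mid G)$ keeps its Gaussian law and stays independent of $G$. Harg\'e's theorem \cite{Ha} says that a vector $G'$ with such a density satisfies $Ef(G'-EG')\le Ef(G)$ for all convex $f$. So the conditional law $\nu$ of $X_k-x_k$ belongs to the class $\mathcal N$ of centered log-concave laws on $\BB$ such that
$$\int f\,d\nu\le Ef(X_1)\quad\text{for all continuous convex }f\ge0 .$$
The variable $F=\min_{n<k\le2n}\|X_k-x\|$ has the law of $\dist(x,S_n)$, and we have just seen that $E(F\mid A)\le\omega+\ve$. Apply (\ref{conc}) and (\ref{cant}) and let $\ve\to0$. This gives $EF\le\omega+\sigma\le3\omega$, which is (\ref{fill}).

To prove (\ref{unif}), we use the dual Sudakov inequality \cite[Section 3.3]{LT}: the set $\mathcal E$ can be covered by $\exp(C\omega^2/t^2)$ balls of radius $t$. Since $K_n\subset b(n)\mathcal E$, the set $K_n$ has an $\omega\sqrt{b(n)}$-net with at most $e^{Cb(n)}$ points. By (\ref{fill}) and (\ref{conc}),
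$$E\sup_{x\in K_n}\dist(x,S_n)\le\omega\sqrt{b(n)}+3\omega+C\sigma\sqrt{b(n)}.$$
The other half of the Hausdorff distance is bounded by Theorem \ref{t1}, because $S_n\subset W_n$.

Now assume (\ref{weak}). The class $\mathcal N$ is tight, as one sees by taking for $f$ the squared norm and the distances to finite-dimensional subspaces. A weak limit of laws from $\mathcal N$ is centered, by uniform integrability, and log-concave \cite{Bo}. Its support is therefore closed and convex, and contains $0$. By compactness,
$$\alpha(\ve):=\inf_{\nu\in\mathcal N}\nu\{z:\|z\|<\ve\}>0 .$$
Thus $\PP\{F\le2\ve\}\ge\alpha(\ve)/3$, whatever $n$ and $x$. Lemma \ref{l3} with $\psi=-\|\cdot-x\|$ and (\ref{cant}) give $EF\le2\ve+C(v_n/\alpha(\ve))^{1/2}$. So the left side of (\ref{fill}) tends to zero.

Finally, let $\dim\BB<\infty$ and assume (\ref{loglog}). The set $K_n$ has an $\ve$-net whose size is bounded by a power of $\ln n$. By the last paragraph and Lemma \ref{l3}, $\sup_{x\in K_n}\PP\{\dist(x,S_n)>\ve\}$ decreases faster than every negative power of $\ln n$. Hence $\sup_{x\in K_n}\dist(x,S_n)\to0$ a.s. along $n=2^j$, and then along all $n$ as in Step III above. Together with Theorem \ref{t2} this gives $d(S_n,K_n)\to0$ a.s. \halmos

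{\it Proof of Corollary \ref{c4}}. Convergence of $S_n/g(n)$ implies that of $W_n/g(n)$. By Theorem \ref{t1}, the latter implies convergence of the nonrandom sets $K_n/g(n)$. So suppose that $K_n/g(n)\to K$.

Fix $\ve>0$, and let $I$ be the set of endpoints of the nonempty intervals $\{n:(1+\ve)^j\le g(n)<(1+\ve)^{j+1}\}$. Then $\sum_{n\in I}1/g(n)<\infty$, so (\ref{main}) gives $W_n/g(n)\to K$ a.s. along $I$. For $x\in K$ choose $x_n\in K_n$ with $x_n/g(n)\to x$. Applying (\ref{fill}) to $x_n$, we get $\dist(x,S_n/g(n))\to0$ a.s. along $I$. Since $K$ is compact, $S_n/g(n)\to K$ a.s. along $I$. As $S_n$ increases, a.s.
$$\limsup_n d(S_n/g(n),K)\le\ve\max_{x\in K}\|x\|,$$
and we let $\ve\to0$. The last assertion holds because $E\max_{k\le n}\|X_k\|$ and $\max_{x\in K_n}\|x\|$ differ by at most $C\omega$, by (\ref{main}). \halmos

{\it Proof of Proposition \ref{p5}}. The sequence is built in independent consecutive stages $i=3,4,\dots$. At stage $i$ put $\delta=1/i$ and $N=2^{i^2}$, and take pairwise non-collinear unit vectors $e_1,\dots,e_N$. The stage consists of $N$ blocks of a common length $l$. In block $j$ we set
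$$X_k=\big(\sqrt\delta\,\zeta_j+\sqrt{1-\delta}\,\xi_k\big)e_j+\big(\sqrt{2\delta}\,\zeta_j'+\sqrt{1-2\delta}\,\xi_k'\big)e_j^\perp ,$$
where all $\zeta_j,\zeta_j',\xi_k,\xi_k'$ are independent and standard normal. Each $X_k$ is standard normal in $\mathbb R^2$. The cross-covariance of two distinct terms of this stage has norm at most $2\delta$, so (\ref{weak}) holds.

In the direction $e_j$, the part of $X_k$ that varies within a block has variance $1-\delta$ in block $j$, and a strictly smaller variance in every other block. Let $n$ be the last index of the stage and keep the earlier stages fixed. As $l\to\infty$,
$$M_n(e_j)-\sqrt{1-\delta}\,b(l)-\sqrt\delta\,\zeta_j\to0\quad\text{in probability},\qquad j\le N.$$
Choose $l$ so large that, with probability at least $1-1/i$, all these $N$ differences are at most $1$ in absolute value. On this event, $d(W_n,A_n)\le t$ forces each $\sqrt\delta\,\zeta_j$ into a nonrandom interval of length $2(t+1)$. Therefore
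$$\PP\{d(W_n,A_n)\le t\}\le\frac1i+\PP\{|\zeta_1|\le(t+1)\sqrt i\}^N .$$
For every fixed $t$ the right side tends to zero as $i\to\infty$. \halmos

\end{document}
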